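# Nearly Tight Memory–Regret Tradeoffs for Learning Partially Observable Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

Once the model of a finite environment is known, a small summary of history suffices for prediction. We ask how much history must be kept while the model is being learned. Consider $n$-state POMDPs with binary observations and uniformly random binary actions. The learner has $M$ bits of memory and runs for $T$ steps, where $M\le T\le 2^{cn/\log^2M}$ for a small constant $c$.

For deterministic environments and $M\ge n^2$, we show that the minimax number of mistakes is $nT/M$, up to factors polylogarithmic in $M$. For stochastic environments and $M\ge n^4$, the minimax log-loss regret is $n^2T/M$, up to factors polylogarithmic in $T$. Both rates are attained by a learner that keeps only a buffer of recent raw history. We prove a related lower bound for learning from demonstrations.

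For deterministic environments with adversarial actions and a restart action, we also characterize, up to polynomial factors, the memory needed to make few mistakes. Suppose each action either resets a fixed state set or permutes it by an element of a fixed group. Then memory and mistakes can both be polynomial in the number of actions exactly when the group is nilpotent.

## 1. Introduction

History-based approaches to hidden state rest on the idea that most of the past can be thrown away. Holmes and Isbell (2006) made this precise for deterministic POMDPs. After uninformative stretches are excised, a finite looping prediction suffix tree (PST) captures everything that a state-resolving history says about the next observation. They hoped that this view would lead to better methods for learning state, including in stochastic environments.

Which stretches are uninformative depends on the environment, however, and their learning algorithm takes the entire history as input. This leaves open whether history can be excised, or summarized in any other way, before the model is known. The question applies to every method that learns hidden state from a stream, including incremental suffix trees, online EM and recurrent networks.

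We show that in the worst case almost no compression is possible. Take $n$-state environments with binary observations and random binary actions. With unlimited memory, a learner makes $O(n\log n)$ mistakes in a deterministic environment and has log-loss regret $O(n^2\log nT)$ over $T$ steps in a stochastic one. With $M$ bits, the optimal values are, up to logarithmic factors,
$$\frac{nT}{M}\quad\text{(deterministic, }M\ge n^2),\qquad\qquad \frac{n^2T}{M}\quad\text{(stochastic, }M\ge n^4),$$
whenever $M\le T\le 2^{cn/\log^2M}$. These are the rates of a learner that fills its memory with raw history, empties it, and starts again. In this range, experience beyond one buffer's worth gives almost no improvement in the worst-case error rate. The lower bounds allow unlimited computation and use no complexity assumptions. They are far larger than the quadratic memory bound that follows from parity learning (Raz, 2016), and they rule out every polynomial memory budget.

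Section 3 proves these results and a counterpart for learners that watch demonstrations and run their own experiments. Section 4 identifies when excision without a model does work, for deterministic environments with a restart action. Section 5 relates the results to earlier work.

## 2. Problem Setup

### 2.1. Definition

An environment has a finite state set $S$, a start state, actions $A$, observations $O$, and probabilities $P(o,s'\mid s,a)$. It is *deterministic* if each pair $(s,a)$ has a single outcome, with next state $\delta(s,a)$ and observation $\gamma(s,a)$. Until Section 4 we take $A=O=\{0,1\}$. Logarithms are to base 2, and we identify bits with signs $\pm1$ when convenient.

**Definition.** An *$M$-bit learner* holds a memory value in $\{0,1\}^M$. At each step it sees the action and forecasts the observation. It then sees the observation and updates its memory. The forecast and the update are arbitrary functions of the memory and the current input. They may also depend on the time, on $n$, $M$ and $T$, and on an independent read-only random string.

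We study two minimax quantities, with actions given by fair coin flips:

- $R_{\rm det}(n,M,T)$ is the least expected number of wrong guesses in $T$ steps that an $M$-bit learner can guarantee over all deterministic environments with at most $n$ states.
- $R_{\rm sto}(n,M,T)$ is the corresponding quantity over all environments with at most $n$ states. Here forecasts are distributions. The cost is the expected log loss in excess of a forecaster that knows the environment and the whole history.

Our lower bounds draw the environment at random and bound the average cost. In proving them we may therefore fix the learner's random string.

### 2.2. History Buffers

The simplest use of memory is to record recent history and fit it from scratch. Algorithm 1 does this by majority vote (Littlestone, 1988) or by a Bayesian mixture.

**Algorithm 1** Learning from a history buffer.

```
BUFFER(M)
B ← ⌊M/2⌋
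for each block of B steps do
  empty the buffer
  for each step of the block do
    weight each candidate (model, state at start of block)
      by the likelihood it gives to the buffer
    forecast by weighted vote, or by weighted average for log loss
    append the action and observation to the buffer
  end for
end for
```

**Lemma 1.** *For $n\ge2$ and $2\le M\le T$,*
$$R_{\rm det}=O\Big(\frac{nT\log n}{M}\Big),\qquad R_{\rm sto}=O\Big(\frac{n^2T\log (nM)}{M}\Big).$$
*Algorithm 1 achieves these bounds however the actions are chosen.*

*Proof.* The weights can be recomputed from the buffer, so $2B\le M$ bits suffice. There are $O(T/M)$ blocks.

In the deterministic case there are at most $n(2n)^{2n}$ candidates. Each mistake removes at least half of the consistent ones, and the true candidate is never removed. Each block thus contains $O(n\log n)$ mistakes.

In the stochastic case, use all $n$-state models whose probabilities are multiples of $1/(4nB)$. This gives $N\le n(4nB+1)^{4n^2}$ candidates. Round each entry of $(1-\frac1{2B})P$ up to this grid. The entries for each $(s,a)$ still sum to at most 1, so some grid model $\tilde P$ satisfies $\tilde P\ge(1-\frac1{2B})P$. From any state, $\tilde P$ gives a block at least half the likelihood that $P$ does.

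The true likelihood of a block given the past is an average over the state at its start. It is therefore at most $2N$ times the mixture's likelihood, and the excess loss per block is at most $\log 2N$. □

## 3. Incompressibility of History

We will build environments that run in long episodes and reveal one bit, the *label*, at the end of each. The label depends on the episode and on a secret contained in the transition table. We first give a condition under which a bounded learner cannot predict labels. We then show that very few states are needed to meet it.

### 3.1. Bounded Memory and Labeled Words

Let the secret $x$ be uniform on a finite set $X$. Let each word $w$ in some countable set have a labeling function $f_w:X\to\{\pm1\}$.

**Definition.** A distribution on words is *$(\kappa,\lambda)$-scrambling* if, for every $\varphi:X\to[-1,1]$,
$$\Pr_w\big[\,|\mathbb E_x\,\varphi(x)f_w(x)|>2^{-5\lambda}\big]\le2^{-\kappa}.$$

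The next lemma is a version of the extractor-based bound of Garg et al. (2018). Its proof uses the truncation and high-moment ideas of that paper and of Raz (2017). We prove it in full because we need nonuniform words and conclusions about prediction.

**Lemma 2.** *Let $\lambda\ge8$, $\kappa\ge2\lambda$, $R\le2^\lambda$ and $m\le\kappa\lambda/8$. Let $w_1,\dots,w_R$ be independent of each other and of $x$, each with a $(\kappa,\lambda)$-scrambling distribution. Let $V_0$ be fixed. Let each $V_i$ be a function of $(V_{i-1},w_i,f_{w_i}(x))$ that takes at most $2^m$ values.*

*(a) For each $i\le R$, any guess of $f_{w_i}(x)$ computed from $(V_{i-1},w_i)$ is wrong with probability at least $0.49$.*

*(b) If the sets $X_{i,v}\subseteq X$ each have density at most $\theta$, then*
$$\Pr[\,x\in X_{i,V_i}\text{ for some }0\le i\le R\,]\le2^{1-\lambda}+(R+1)2^\lambda\theta .$$

*Proof.* Put $K=2^\lambda$, $\varepsilon=2^{-5\lambda}$ and $p=\kappa/2$. In the *null run*, the labels are replaced by independent fair signs $\sigma_i$. Write $\mathbb E_0$ for expectation in the null run and $\pi_i$ for the null law of $V_i$. Set $\rho_0=1$, and for $\pi_i(v)>0$ define
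$$\tilde\rho_i(v,x)=\mathbb E_0\big[\rho_{i-1}(V_{i-1},x)\,(1+\sigma_if_{w_i}(x))\,\big|\,V_i=v\big],\qquad \rho_i=\tilde\rho_i\,\mathbf 1[\tilde\rho_i\le K].$$
Thus $0\le\rho_i\le K$ and $0\le\tilde\rho_i\le2K$.

Say that the real run is *cut* at the first $i$ with $\tilde\rho_i(V_i,x)>K$. Since $(1+\sigma f)/2$ is the indicator of $\sigma=f$, induction gives
$$\pi_i(v)\tilde\rho_i(v,x)=\Pr[V_i=v,\text{ no cut before }i\mid x].$$
The same identity with $\rho_i$ gives the probability of $V_i=v$ with no cut up to and including $i$. We show that cuts are rare.

Fix a set $Y\subseteq X$ of density $y$. In the null run let $Z_i=\mathbb E_x[\mathbf 1_Y(x)\rho_i(V_i,x)]$, and define $\tilde Z_i$ in the same way from $\tilde\rho_i$. Then $Z_0=y$, $Z_i\le\tilde Z_i$, and
$$\tilde Z_i=\mathbb E_0[Z_{i-1}+\sigma_iW_i\mid V_i],\qquad W_i=\mathbb E_x[\mathbf 1_Y(x)\rho_{i-1}(V_{i-1},x)f_{w_i}(x)].$$
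We always have $|W_i|\le Z_{i-1}$. Given $V_{i-1}$, scrambling gives $|W_i|\le K\varepsilon$ except with probability $2^{-\kappa}$. By Jensen's inequality,
$$\mathbb E_0\tilde Z_i^{\,p}\le\mathbb E_0(Z_{i-1}+K\varepsilon)^p+2^{p-\kappa}\,\mathbb E_0Z_{i-1}^p\le(1+2^{-p})\,\mathbb E_0(Z_{i-1}+K\varepsilon)^p .$$
Apply Minkowski's inequality repeatedly. As $R\le2^p$, we have $(1+2^{-p})^{R/p}\le2$, and so
$$(\mathbb E_0\tilde Z_i^{\,p})^{1/p}\le2(y+RK\varepsilon).\tag{1}$$

Inequality (1) holds for every $Y$. Given $i$ and $v$, apply it to $Y=\{x:\tilde\rho_i(v,x)>K\}$, and let $\zeta$ be the value of $\tilde Z_i$ when $V_i=v$. Then $Ky\le\zeta\le2K$, and the probability of a cut at $(i,v)$ is $\pi_i(v)\zeta$. If $\pi_i(v)\ge(4/K)^p$, then (1) yields
$$\zeta\le\tfrac K2(y+RK\varepsilon)\le\tfrac12\zeta+\tfrac12RK^2\varepsilon ,$$
so $\zeta\le RK^2\varepsilon$. For the other values of $v$ we use $\zeta\le2K$. Summing over $i$ and $v$,
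$$\Pr[\text{cut}]\le R^2K^2\varepsilon+2RK\,2^m(4/K)^p\le2^{-\lambda}+2^{1+2\lambda-\kappa\lambda/4}\le2^{1-\lambda}.$$

Part (b) follows because $\rho_i\le K$. For part (a), the correlation between guess and label is at most
$$2^{1-\lambda}+\sum_v\pi_{i-1}(v)\,\mathbb E_{w_i}\big|\mathbb E_x\,\rho_{i-1}(v,x)f_{w_i}(x)\big|\le2^{1-\lambda}+K(\varepsilon+2^{-\kappa})\le\tfrac1{64}.$$
The guess is therefore wrong with probability at least $\frac12-\frac1{128}$. □

### 3.2. A Four-Valued Hidden Register

Let $\mathbb F_4=\{0,1,\omega,\omega^2\}$, where $\omega^3=1$. Fix a nontrivial additive character $\psi:\mathbb F_4\to\{\pm1\}$.

**Definition.** The secret is $x=(x^1,\dots,x^D)\in(\mathbb Z_3^k)^D$, where $k$ is a power of two. An *episode* $w$ consists of $D$ successive *stages*, each a sequence of *moves* $(e,j,\xi)\in\mathbb Z_3\times[k]\times\mathbb F_4$. A register $z$ starts at 0, and a move in stage $b$ performs
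$$z\leftarrow\omega^{\,e\,x^b_j}\,z+\xi .$$
The label $f_w(x)$ is the final value of $\psi(z)$.

Episodes are written in bits, using a parameter $u$:

- Read a header that ends at the first 0 or after $u$ consecutive 1s. In the first case a move follows, and then another header. In the second case the stage ends.
- To read a move, read pairs of bits until one differs from 11; this pair gives $e$. Then read $\log k$ bits for $j$ and two bits for $\xi$.

A *random episode* is one read from fair bits. Its moves are independent and uniform. Its stage lengths are independent, and each is at least $l$ with probability $(1-2^{-u})^l$. Its expected length is $O(D2^u\log k)$ bits. A parser needs only $O(u+k)$ states per stage.

The moments of the label will reduce to the question of whether a random sum of characters vanishes along a random walk. The next lemma answers it, even when the number of characters far exceeds the dimension.

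**Lemma 3.** *There is an absolute integer constant $C_0$ with the following property. Let $q\ge7$, $r\ge16$ and $k\ge rq$ be integers. Let $t$ be the largest even integer at most $3^q/128$, and let $\ell=C_0qrt$. Draw $x_1,\dots,x_t$ independently and uniformly from $\mathbb Z_3^k$, and for $\beta\in(\mathbb F_4\setminus\{0\})^t$ put*
$$g_\beta(v)=\sum_{s=1}^t\beta_s\,\omega^{\langle x_s,v\rangle}.$$
*Let $v_0=0,v_1,v_2,\dots$ be an independent walk that at each step adds a uniform element of $\mathbb Z_3$ to a uniform coordinate. Then, for every $\beta$,*
$$\Pr[\,g_\beta(v_0)=\dots=g_\beta(v_\ell)=0\,]\le2^{-rt/5}.$$

*Proof.* Let $Q=3^q$, so that $t\ge16$ and $Q/256\le t\le Q/128$. By the entropy bound on binomial sums, there is an absolute $\alpha>0$ such that at most $2^{Q/256}\le2^t$ functions $\mathbb Z_3^q\to\mathbb F_4$ have fewer than $\alpha Q$ nonzero values. Call a set $B$ of $q$ coordinates *poor for $\beta$* if $g_\beta$ has fewer than $\alpha Q$ nonzero values on the subspace $\mathbb Z_3^B$.

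We first show that a fixed $B$ is poor for a fixed $\beta$ with probability at most $2^{-t}$. Let $y_s$ be the restriction of $x_s$ to $B$. Distinct characters are linearly independent, so the restriction of $g_\beta$ determines the coefficients $a_y=\sum_{s:y_s=y}\beta_s$.

Fix an attainable coefficient vector, whose support necessarily has size at most $t$. Call an index $s$ *new* if $y_s$ is outside this support and differs from $y_1,\dots,y_{s-1}$. If the vector is attained, the value of each new index must occur again later, since $\beta_s\ne0$. Hence at least $t/2$ indices are not new. Given the earlier draws, an index fails to be new with probability at most $2t/Q\le1/64$. The vector is thus attained with probability at most $2^t64^{-t/2}=4^{-t}$. Summing over at most $2^t$ functions proves the claim.

Next we bound the fraction of poor sets. Disjoint sets are poor independently. Among $r$ disjoint sets, at least half are therefore poor with probability at most $2^{r-rt/2}$. Suppose that more than $3/4$ of all $q$-sets are poor. Then, by Markov's inequality, a uniformly random choice of $r$ disjoint $q$-sets contains at least $r/2$ poor ones with probability at least $1/2$. So the supposition has probability at most $2^{1+r-rt/2}$. Take a union bound over $\beta$. Except with probability
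$$3^t\,2^{1+r-rt/2}\le2^{-rt/4},$$
every $\beta$ has at least a quarter of all $q$-sets not poor.

Fix $x_1,\dots,x_t$ with this property, and suppose the walk is at $v$. The translate $g_\beta(v+\cdot)$ equals $g_{\beta'}$, where $\beta'_s=\beta_s\omega^{\langle x_s,v\rangle}$. Continue the walk until it has chosen $q$ distinct coordinates. Their set $B$ is uniform, the displacement is uniform on $\mathbb Z_3^B$, and this pair is independent of the number of steps taken. That number has mean at most $2q$, because $k\ge2q$.

From any $v$, the walk therefore meets a nonzero value of $g_\beta$ within $4q$ steps with probability at least $\frac12\cdot\frac14\cdot\alpha$. Taking $C_0=4\lceil2/\alpha\rceil$, it meets none in $\ell$ steps with probability at most $(1-\alpha/8)^{2rt/\alpha}\le2^{-rt/4}$. The two error terms sum to at most $2^{-rt/5}$. □

**Lemma 4.** *Let $m$, $D$, $\lambda$ and $r\ge16$ be positive integers, and put $\Delta=rD$. Suppose that $8\le\lambda\le\Delta/100$, that $\Delta\lambda\le m$, and that $k\ge r\log m$ is a power of two. Then one can choose $u=O(\log m)$ so that:*

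*(a) a random episode has expected length $O\big(\frac m\lambda\log m\log k\big)$;*

*(b) conditioned on an event of probability at least $1-4^{-D}$, its distribution is $(\kappa,\lambda)$-scrambling for some $\kappa\ge\max(2\lambda,\,8m/\lambda)$.*

*The implied constants are absolute.*

*Proof.* Take the least $q\ge7$ whose $t$ in Lemma 3 satisfies $t\ge160m/(\Delta\lambda)$. Then $t=O(m/(\Delta\lambda))$. Since $m\ge\Delta\lambda\ge6400$, the value $\lfloor\log m\rfloor$ meets the requirement on $q$. Hence $q\le\log m$ and $k\ge rq$.

Let $\ell=C_0qrt$, and let $u$ be least with $2^u\ge64(\ell+1)$. Then $u=O(\log m)$. The expected length is $O(Dqrt\log k)$, which gives (a).

Call a stage *long* if it has at least $\ell+1$ moves, and an episode long if at least $D/2$ of its stages are. A stage fails to be long with probability at most $1/64$. An episode thus fails with probability at most $2^D64^{-D/2}=4^{-D}$. Condition on any stage lengths that make the episode long.

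Number the moves of the episode. Unrolling the register gives
$$z=\sum_i\xi_i\,\omega^{\langle x,v_i\rangle},$$
where $v_i\in(\mathbb Z_3^k)^D$ is a sum over all moves after the $i$th. Each such move contributes its $e$ at the position given by its stage and its $j$.

For independent uniform secrets $x_1,\dots,x_t$, put $g(v)=\sum_s\omega^{\langle x_s,v\rangle}$. Then
$$\prod_{s=1}^tf_w(x_s)=\psi\Big(\sum_i\xi_i\,g(v_i)\Big).$$
Averaging over the $\xi_i$ gives 1 if every $g(v_i)$ is zero, and 0 otherwise.

Reveal the stages from last to first, each with the corresponding parts of the $t$ secrets. For the moves of stage $b$, the vectors $v_i$ vanish in earlier stages and have fixed, already revealed components in later stages. Read backward, their stage-$b$ components form the walk of Lemma 3. On these vectors $g$ has the form $g_\beta$, with $\beta$ already determined and $x_1^b,\dots,x_t^b$ fresh. Each long stage therefore has all its $g(v_i)$ equal to zero with conditional probability at most $2^{-rt/5}$.

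It follows that, for any $\varphi$ with values in $[-1,1]$,
$$\mathbb E_w\big(\mathbb E_x\,\varphi(x)f_w(x)\big)^t\le\Pr[\text{every }g(v_i)=0]\le2^{-t\Delta/10}.$$
Since $t$ is even, Markov's inequality shows that $|\mathbb E_x\varphi f_w|$ exceeds $2^{-\Delta/20}$ with probability at most $2^{-t\Delta/20}$. As $\Delta/20\ge5\lambda$, part (b) holds with $\kappa=t\Delta/20$. □

### 3.3. The Tradeoff

**Theorem 1.** *There are absolute constants $c,C>0$ such that, whenever $n\ge2$ and $n^2\le M\le T\le2^{cn/\log^2M}$,*
$$\frac{c\,nT}{M\log^3M}\;\le\;R_{\rm det}(n,M,T)\;\le\;\frac{C\,nT\log n}{M}.$$
*The lower bound holds even for strongly connected environments.*

*Proof.* The upper bound is Lemma 1. For the lower bound, take $m=2M$ and $r=16$, and let $k$ be the least power of two that is at least $16\log m$.

The environment parses its actions as an episode while emitting 0. On the step after the episode it emits the label and returns to its start state. Its state consists of the stage, the parser position and $z$. The secret appears only in the transition table. There are $O(u+k)=O(\log M)$ states per stage, so $D=\lfloor c_1n/\log M\rfloor$ stages fit in $n$ states, for a small absolute $c_1$. Every state leads back to the start, so the reachable part is strongly connected.

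Put $\lambda=\lfloor\Delta/100\rfloor$. The hypothesis implies $\log^3M\le cn$. For $c$ small enough,
$$\lambda\ge\max(8,\log T),\qquad\Delta\lambda\le m,\qquad T4^{-D}\le0.01,\qquad2^M(T+1)\le2^m.\tag{2}$$
By Lemma 4, an episode with its label has expected length $L=O(M\log^3M/n)$. For small $c$ we have $L\le M/5$. Let $R=\lfloor T/(5L)\rfloor$, which is at least $T/(10L)$.

Draw $x$ uniformly. Let $V_i$ consist of the learner's memory and the elapsed time after the $i$th label. After time $T$, freeze both and let all guesses be 0. By (2), $V_i$ takes at most $2^m$ values. The action on the label step is an independent bit, which we count as part of $w_i$.

Conditioned on the first $R$ episodes being long, Lemma 2(a) applies. This conditioning changes probabilities by at most $0.01$. By Markov's inequality, all $R$ labels appear by time $T$ with probability at least $0.8$. Each label therefore appears by time $T$ and is guessed wrongly with probability at least $0.49-0.01-0.2>1/4$. The expected number of mistakes is at least $T/(40L)$. □

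For example, take $M=\lfloor2^{n^{1/4}}\rfloor$ and $T=\lfloor2^{c\sqrt n}\rfloor$ with $n$ large. Even with this much memory, a learner can be forced to make $2^{\Omega(\sqrt n)}$ mistakes under random actions. With the whole history it would make $O(n\log n)$.

A stochastic environment has order $n^2$ parameters. To match Lemma 1, the construction must use nearly that many. A random transition makes this possible, because it can apply a secret indexed by both of its endpoints.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, whenever $n\ge2$ and $n^4\le M\le T\le2^{cn/\log^2M}$,*
$$\frac{c\,n^2T}{M\log^3M\,\log T}\;\le\;R_{\rm sto}(n,M,T)\;\le\;\frac{C\,n^2T\log M}{M}.$$
*The lower bound holds for hidden Markov models, which ignore actions. It therefore also holds if the learner chooses the actions.*

*Proof.* The upper bound is Lemma 1. For the lower bound, the environment itself emits the bits of a random episode, then emits the label, and repeats.

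Let $k$ be a power of four, and split each index as $j=(j',j'')$ into halves of equal length. While emitting $j'$, the environment remembers $e$ and the bits of $j'$ emitted so far. On the transition that emits the last of these bits, it draws $j''$ uniformly and multiplies $z$ by $\omega^{e\,x^b_{(j',j'')}}$. It forgets $e$ and $j'$ on the same transition. It then emits $j''$, remembering only the bits not yet emitted. The output has the law of a random episode, and each stage needs $O(u+\sqrt k)$ states.

Take $m=2M$ and $D=\lceil\log T\rceil$. Let $\sqrt k$ be the largest power of two that is at most $c_1n/D$. For $c$ small relative to $c_1$, the hypothesis gives $\sqrt k\ge\log^2M$. Hence $u=O(\sqrt k)$, and a small absolute $c_1$ keeps the number of states at most $n$. Put $r=\lfloor k/\log m\rfloor$ and
$$\lambda=\lfloor\Delta/100\rfloor=\Theta\Big(\frac{n^2}{\log M\log T}\Big).$$
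For small $c$, we have $r\ge16$ and the conditions (2) hold. In particular, $\Delta\lambda\le n^4\le m$. Lemma 4 gives an expected length $L=O(M\log^3M\log T/n^2)$, which is at most $M/5$.

Random actions can be absorbed into the learner's random string, and actions it chooses are already functions of its memory, the time and that string. Round each forecast to its more probable value. The argument for Theorem 1 shows that, in expectation, at least $T/(40L)$ labels are guessed wrongly.

Each such label costs the learner at least one bit of log loss. It costs the informed forecaster nothing, since the label is determined by $x$ and the emitted bits. On every other step, the conditional expected excess loss is a Kullback–Leibler divergence and so is nonnegative. □

### 3.4. Excision from Demonstrations

The same construction shows directly that excision can be impossible to carry out online, even with help from a teacher.

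**Definition.** A *lock* is a deterministic environment, and an action sequence from the start state *opens* it by producing the observation 1. A lock comes with a distribution of *demonstrations*, each of which opens it. A learner may watch complete independent demonstrations and run trials of its own, in any order. It may return the lock to its start state at any point in a trial. It *succeeds* if one of its own trials opens the lock.

Any demonstration for an $n$-state lock can be cut down to at most $n$ actions, by excising stretches that begin and end in the same state. A learner that can store a whole demonstration can simply replay it. With slightly less memory, neither course need be available.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds whenever $2\le n\le M\le T\le2^{c\sqrt{n/\log M}}$. There is a family of locks with at most $n$ states whose demonstrations have expected length at most $CM\log^2M$. On a uniformly random member, every $M$-bit learner succeeds within $T$ steps with probability less than $1/10$.*

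*Proof.* Choose $m$, $r$ and $k$ as in Theorem 1. Let $D=\lfloor c_1\sqrt{n/\log M}\rfloor$, $\lambda=\lfloor\Delta/100\rfloor$ and $J=4\lambda$. The secret is now $(x,y)$ with $y\in\{\pm1\}^J$.

One *pass* through the lock consists of $J$ episodes, each followed by a tag action. The correct tag after the $i$th episode $w$ is $y_if_w(x)$. The lock keeps one flag recording whether all tags so far were correct. It emits 1 at the last tag if all were correct, and emits 0 at every other time. It then returns to its start state. This takes $O(JD\log M)$ states, which is at most $n$ for small $c_1$.

A demonstration consists of $J$ random episodes with correct tags. For small $c$ the conditions (2) hold, and by Lemma 4 the expected length is $O(M\log^2M)$. Long episodes remain scrambling for the enlarged secret, as one sees by replacing $\varphi(x,y)$ with $\mathbb E_y[y_i\varphi(x,y)]$.

Change the game so that the learner's own trials always receive 0. The two games agree until the first success. Let $V_i$ be the memory and elapsed time after the $i$th demonstrated tag, frozen after time $T$. At most $T$ tags are seen. Trials now give no information about the secret, so they can be absorbed into the update maps of Lemma 2.

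The trials between one demonstration and the next are determined by the current $V_i$, and they contain at most $T$ passes. For each $x$, a given pass is correct for exactly one $y$. The secrets on which these trials would succeed therefore have density at most $T2^{-J}$. Condition on the first $T$ demonstrated episodes being long, and apply Lemma 2(b). Since $T\le2^\lambda$ and $D\ge\lambda$, the success probability is at most
$$T4^{-D}+2^{1-\lambda}+(T+1)\,2^\lambda\,T\,2^{-4\lambda}\le5\cdot2^{-\lambda}<\tfrac1{10}.\qquad\square$$

## 4. Algorithmic Results

Some stretches of history can safely be excised without knowing the model, because they are uninformative in every candidate environment. For deterministic environments with a restart action and adversarial actions, we show that such excisions account for all possible savings, up to polynomial factors.

Let $\mathcal F$ be a nonempty set of transition functions $S\times A\to S$, where $|S|=n\ge2$ and $A$ is any finite set. Let $\mathcal E(\mathcal F)$ contain every deterministic environment with $\delta\in\mathcal F$, any start state, and any binary observation function. Each environment has one extra action, the *probe*, which yields an observation and returns to the start state. Write $H=\log|\mathcal E(\mathcal F)|$.

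**Definition.** Two words in $A^*$ are *universally equivalent* if they induce the same map on $S$ under every $\delta\in\mathcal F$. We write $U$ for the logarithm of the number of equivalence classes.

This is the functional equivalence of Holmes and Isbell, applied to actions and required of all candidates at once. Appending an action preserves it, so the class of a word can be maintained online. Algorithm 2 stores only such classes.

**Algorithm 2** Learning by universal excision.

```
EXCISE(F)
current ← class of the empty word;  record ← empty list
for each action a do
  guess by majority over environments consistent with record
  receive the observation o
  if the guess was wrong then append (current, a, o) to record
  if a is the probe then current ← class of the empty word
  else current ← class of current followed by a
end for
```

**Definition.** Transition functions $\delta_1,\dots,\delta_N$ are *shattered* if there are states $s,s'$ with the following property. For every subset of the functions, some word leads from $s$ to $s'$ under exactly that subset.

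The next lemma adapts the hide-and-seek argument of Shamir (2014).

**Lemma 5.** *Suppose $\mathcal F$ contains $N$ shattered functions, and let $M\ge1$. Every $M$-bit learner makes at least $\frac1{14}\lfloor N/(100M)\rfloor$ expected mistakes on some environment in $\mathcal E(\mathcal F)$ and some fixed action sequence.*

*Proof.* Let $E_j$ use $\delta_j$, start in $s$, and emit 1 only when probed in $s'$. For each $Y\in\{\pm1\}^N$, choose a word after which the probe in $E_j$ returns $Y_j$ for all $j$. Pad these words at the front with probes to make their lengths equal. The padding gives the same observations in every $E_j$.

Play $R=\lfloor N/(100M)\rfloor$ rounds. Round $i$ plays the word of a fresh uniform $Y_i$ and then probes. Let $V_i$ be the memory just before this probe, and $\sigma_i$ the answer. In the null run, the answers are independent fair signs. Put
$$\beta_{ij}=\mathbb E_0[\,Y_{ij}\mid V_1,\sigma_1,\dots,\sigma_{i-1},V_i\,].$$
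Under $E_j$, the transcript $(V_1,\sigma_1,\dots,V_R,\sigma_R)$ has density $\prod_i(1+\sigma_i\beta_{ij})$ with respect to its null law.

The coordinates of $Y_i$ are independent, and $V_i$ carries at most $M$ bits about them. A sign with mean $\beta$ has entropy at most $1-\beta^2/2$. Hence $\mathbb E_0\sum_j\beta_{ij}^2\le2M$.

For each $j$, stop the product just before $\sum_i\beta_{ij}^2$ would exceed $1/5$, and call the result $\Lambda_j$. Averaged over $j$, the null probability of stopping is at most $10MR/N\le1/10$. Both $\Lambda_j$ and $\Lambda_j^2/\prod(1+\beta_{ij}^2)$, with the product over the retained rounds, have null mean 1. So $\mathbb E_0\Lambda_j^2\le e^{1/5}$, and
$$\mathbb E_0(1-\Lambda_j)_+\le\tfrac12\sqrt{e^{1/5}-1}<\tfrac14 .$$
In the null run, the learner errs on at least $R/2$ of these probes with probability at least $1/2$. For uniform $j$, the real probability is thus at least $\frac12-\frac1{10}-\frac14=0.15$. The expected number of mistakes is at least $R/14$, and averaging fixes $j$ and the action sequence. □

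**Theorem 4.** *On every environment in $\mathcal E(\mathcal F)$ and every action sequence, Algorithm 2 uses $O(H(U+H))$ bits and makes at most $H$ mistakes. Conversely, every learner with $M\ge1$ bits makes at least*
$$\frac1{14}\Big\lfloor\frac{U}{100\,n^2HM}\Big\rfloor$$
*expected mistakes on some such environment and some fixed action sequence.*

*Proof.* The class of the word since the last probe determines the current state of every candidate. The vote is therefore well defined. Each mistake at least halves the set of consistent candidates, so at most $H$ triples are stored. Each takes $O(U+H)$ bits.

For the converse, the class of $w$ is determined by the $n^2$ sets
$$\{\delta\in\mathcal F:w\text{ leads from }s\text{ to }s'\text{ under }\delta\}.$$
For some pair $(s,s')$, at least $2^{U/n^2}$ different sets occur as $w$ varies. Let $N$ be the largest size of a subset of $\mathcal F$ shattered at this pair. Sauer's lemma (Sauer, 1972) bounds the number of sets by $\sum_{i\le N}\binom{|\mathcal F|}{i}\le(|\mathcal F|+1)^N$. Thus $N\ge U/(n^2H)$, and Lemma 5 applies. □

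Since $n\le H$, memory and mistakes can both be polynomial in $H$ exactly when $U$ is. For environments built from permutations and resets, this becomes a question about groups. The two estimates we need are classical (Neumann, 1963; Higman, 1967), and we include their short proofs.

**Theorem 5.** *Fix a permutation group $G$ on $S$. Let $\mathcal F_k$ contain all transition functions with $k$ actions, each acting as an element of $G$ or as a constant map. Constants below depend only on $G$ and $S$.*

*(a) If $G$ is nilpotent of class at most $d$, where $d\ge1$, then $\mathcal E(\mathcal F_k)$ can be learned on every action sequence with $O(k)$ mistakes and $O(k^{d+2})$ bits.*

*(b) If $G$ is not nilpotent, then every $M$-bit learner makes at least $\Omega(2^k/(kM))-1$ expected mistakes on some environment in $\mathcal E(\mathcal F_k)$ and some action sequence.*

*Proof.* Here $H=\Theta(k)$, so by Theorem 4 it suffices to bound $U$. Words, regarded as functions $G^k\to G$, form a finite group $\Gamma$ with $k$ generators.

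For (a), $\Gamma$ has class at most $d$ and exponent dividing $|G|$. The $i$th factor of its lower central series is abelian and generated by at most $k^i$ commutators. Hence $\log|\Gamma|=O(k^d)$.

To handle constant maps, describe a word by three things:

- its distinct letters, in order of last occurrence;
- its element of $\Gamma$;
- the element of $\Gamma$ given by the suffix after each last occurrence.

Under any $\delta$, either no letter of the word is constant, or its effect is determined by the last constant letter and the suffix after it. The description thus determines the class, and $U=O(k^{d+1})$.

For (b), let $w_I$ be the left-normed commutator of the actions in a nonempty set $I\subseteq[k]$, with inverses written as positive powers. It is the identity whenever some action in $I$ is. Since $G$ is not nilpotent, some assignment makes it differ from the identity.

For each collection of nonempty sets, concatenate their words in a fixed order of nondecreasing set size. Given two collections, take a minimal $I$ in their symmetric difference. Assign the identity outside $I$, and assign elements inside $I$ that make $w_I$ nontrivial. The two products then differ exactly by the factor $w_I$. All $2^{2^k-1}$ collections give inequivalent words, so $U\ge2^k-1$. □

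Every map on two states is a permutation or a constant. Two-state environments with a probe can therefore be learned with $O(k^3)$ bits. With three states and $G=S_3$, either memory or mistakes must be exponential in $k$. Each of these three-state environments still has a looping PST of size polynomial in $k$, since histories induce at most $4^3$ partial maps on its states.

### 4.1. Practical Considerations

Theorems 1–3 are worst-case statements, and their hard families depend on the memory budget. They do not prevent bounded learners from succeeding in structured environments. Algorithms 1 and 2 are meant to locate the memory requirement, and we make no claim that they run quickly.

Some upper limit on $T$ is necessary in Theorem 1. A learner with $O(n\log n)$ bits can draw a random model and state after every mistake. It makes at most $n(2n)^{2n}$ expected mistakes in its lifetime.

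Theorem 1 also needs actions that the learner cannot regenerate. If they are a known function of time, storing the times and outcomes of mistakes is enough to run the majority vote. Theorem 2 admits no such remedy, because the random bits come from the environment.

## 5. Analysis of Related Approaches

### 5.1. Looping PSTs, Windows, and Mixtures

Holmes and Isbell (2006) show that the finished predictor is finite, and they learn it from a sufficient stored history. Our results separate the size of that predictor from the memory needed to learn it with few errors. In Theorem 5 the gap is exponential.

Sharan et al. (2018) show that a window of length $O(\log n/\epsilon)$ predicts an $n$-state hidden Markov model with average excess log loss $\epsilon$. A table over such windows is exponential in $1/\epsilon$. Han et al. (2024) obtain optimal prediction rates for hidden Markov models without a memory limit. Within its range, Theorem 2 places the memory needed for average excess loss $\epsilon$ at $n^2/\epsilon$, up to logarithmic factors.

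### 5.2. Memory–Sample Lower Bounds

Raz (2016) proved that learning parity needs quadratic memory or exponentially many samples. A parity on $n$ bits is computed by an automaton with $O(n)$ states, so this gives a quadratic memory bound for automata. It can give no more, since Gaussian elimination uses quadratic memory. Kol et al. (2017), Raz (2017) and Garg et al. (2018) extended the method to many other learning problems, and Lemma 2 belongs to that line. Brown et al. (2022) prove memory bounds for natural classification tasks at nearly minimal sample sizes.

Our labels resemble bounded-storage ciphers, in which a short key selects a few bits from a long public random string (Maurer, 1992; Aumann & Rabin, 1999). An automaton that counts to the selected positions needs a number of states proportional to the string's length. The new ingredient here is Lemmas 3 and 4. They obtain the required scrambling from unstructured random input, with a number of states only logarithmic in the stage length. They also lose little enough to match the buffer.

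### 5.3. Automaton Inference

Learning automata from random examples is hard under cryptographic assumptions (Kearns & Valiant, 1994). Giapitzakis et al. (2025) prove statistical query lower bounds for semiautomata on uniform words. Those results restrict computation or access to data, whereas ours restrict only storage.

With experiments and counterexamples, automata can be learned in time polynomial in their size and in the counterexample length (Angluin, 1987; Rivest & Schapire, 1993). These algorithms keep a counterexample while analyzing it. Theorem 3 shows that, when help comes as demonstrations, storage close to the length of a whole demonstration can be necessary.

The closest recent work we know is that of Flammarion et al. (2026), who study space-bounded learners for regular languages. They also confront examples too long to store. Their learner receives positive examples and must generate correctly in the limit, while ours is charged for prediction errors over a finite horizon.

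The algebra behind our register and Theorem 5 comes from programs over groups. Barrington et al. (1990) showed that programs over a finite group compute all Boolean functions exactly when the group is not nilpotent. Theorem 4 connects that boundary to the memory required for learning.

## 6. Discussion and Future Work

We have determined the worst-case cost of learning hidden state with bounded memory, up to logarithmic factors, for binary environments and $M\le T\le2^{cn/\log^2M}$. It is $nT/M$ for deterministic environments with $M\ge n^2$, and $n^2T/M$ for stochastic ones with $M\ge n^4$. In these ranges a raw buffer is nearly the best use of memory. For deterministic classes with a probe and adversarial actions, universal equivalence determines when polynomial memory allows polynomially many mistakes.

We have not closed the logarithmic gaps or treated smaller memories. Our stochastic lower bound also requires $n$ to grow with $\log T$, so it says nothing about a fixed number of states as $T\to\infty$. Finally, a version of Theorem 4 for stochastic environments under a given policy would tell a designer, before any data arrive, how much raw history a learner has to keep.
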